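\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DOM}{\mathscr D}
\newcommand{\BND}{\mathscr L}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[The averaged Hautus test and gaps in the spectrum]{Observability with one sensor at a time: the averaged Hautus test and gaps in the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
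We consider a unitary group observed through finitely many admissible sensors, only one of which is active at any time. The averaged Hautus test does not see the switching schedule, and we ask when it nevertheless gives exact observability. We prove that every family of sensors passing the test can be scheduled so as to observe the system if and only if the spectrum of the generator has relatively dense gaps. If $D$ is the supremum of the upper densities of the separated subsets of the spectrum, it suffices to keep each sensor active during an interval longer than $2\pi D$. For every generator, no smaller time works for all sensors. Finally, we construct a smooth bounded domain in $\RR^3$, covered by two open sets, such that no measurable switching between these sets makes the Schr\"odinger equation exactly observable, although a single switch suffices to observe the energy of waves.
\end{abstract}

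\maketitle

\section{Introduction}

A system is observable when its state can be recovered from measurements. If several measuring devices are available but cannot be run together, one also has to decide when to use each of them. For conservative dynamics this leads to the system
\begin{equation}\label{eq:system}
\left\{\begin{array}{lcl}
x'(t)+Ax(t)&=&0,\qquad t\in[0,\tau],\\
x(0)&=&x_0,\\
y(t)&=&C(t)x(t),
\end{array}\right.
\end{equation}
where $A$ is skew-adjoint on a Hilbert space $H$ and $C(t)$ switches between admissible operators $C_1,\dots,C_n$. The system is exactly observable if $\int_0^\tau\norm{y(t)}^2\ud t\ge\kappa\norm{x_0}^2$ for some $\kappa>0$ independent of $x_0$.

For a constant admissible $C$, exact observability in some time is equivalent to the Hautus test
\[
\norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(i\xi+A)x}^2,\qquad \xi\in\RR,\ x\in\DOM(A),
\]
and every $\tau>\pi M$ is then an observation time; see Burq and Zworski \cite{BZ} and Miller \cite{Miller}. Haak, Hoang and Ouhabaz \cite{HHO} introduced an averaged test for non-autonomous systems. For \eqref{eq:system} it reads
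\begin{equation}\label{eq:AH2}
\norm{x}^2\le \frac{m^2}{\tau}\int_0^\tau\norm{C(s)x}^2\ud s+M^2\norm{(i\xi+A)x}^2,\qquad \xi\in\RR,\ x\in\DOM(A).
\end{equation}
They showed that it is necessary for exact observability, and that for large $\tau$ it implies
\begin{equation}\label{eq:twoclocks}
\int_0^\tau\!\!\int_0^\tau\norm{C(s)e^{-tA}x}^2\ud t\ud s\ge\kappa\norm{x}^2 .
\end{equation}
In \eqref{eq:twoclocks} the sensor and the state run on different clocks, whereas the actual output is the diagonal $s=t$. In \cite{HHO} the diagonal is reached only when $C(t)$ is constant or varies little.

In this paper we ask when the two clocks can be synchronised. Since \eqref{eq:AH2} is unchanged by a rearrangement of time, the question has two forms. Does the test guarantee that \emph{some} schedule makes \eqref{eq:system} exactly observable? Does it guarantee that \emph{every} sufficiently slow schedule does? We determine the generators for which the answer is positive for all finite families of admissible sensors. In both cases the condition involves only the spectrum $\Sigma$ of $iA$, regarded as a closed subset of $\RR$.

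For the second question let
\[
D(\Sigma)=\sup\{D^+(\Lambda):\ \Lambda\subset\Sigma\text{ is separated}\}\in[0,\infty],
\]
where $D^+$ is the upper Beurling density. We prove that the test implies exact observability as soon as each sensor is active during an interval longer than $2\pi D(\Sigma)$ (Theorem~\ref{thm:dwell}). For every $A$ and every smaller time this fails for suitable bounded sensors (Proposition~\ref{prop:sharp}). In particular, for $n=1$, the supremum of the minimal observation times of all exactly observable admissible pairs $(A,C)$ equals $2\pi D(\Sigma)$. For separated $\Sigma$ this comes down to the theorem of Beurling and Kahane. Finite unions of separated sequences are treated by divided differences in \cite{AM,BKL}. Here $\Sigma$ is arbitrary: it may contain intervals, or clusters of unbounded cardinality.

The first question has a positive answer if and only if $\Sigma$ has relatively dense gaps, which means that all intervals of some fixed length contain a gap of some fixed size (Theorem~\ref{thm:gaps}). In that case each sensor has to be used only once. Otherwise there are two complementary orthogonal projections for which every measurable schedule fails, in every time.

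This failure occurs for the Schr\"odinger equation with ordinary sensors. We construct a smooth bounded domain in $\RR^3$ in which solutions concentrate on a moving segment, whose motion along a fixed axis can be any measurable function of time (Theorem~\ref{thm:domain}). Such solutions escape every switching between two overlapping halves of the domain, or of its boundary. For fixed regions, observability passes from the wave equation to the Schr\"odinger equation \cite{Lebeau,Miller}. The example shows that this principle is false for time dependent interior regions.

Let us mention some other work on time dependent sensors. Switched systems in finite dimension are treated in \cite{SGL}, and averaged criteria for matrices with real spectrum in \cite{Berkane}. Switching controls for partial differential equations were studied by Zuazua \cite{Zuazua}, and for analytic semigroups in \cite{CES}. A geometric control condition for waves observed on a moving region is proved in \cite{LLTT}. De Hoop, Kykk\"anen and Tr\'elat \cite{dHKT} use fast switching to reproduce an averaged observation on finite-dimensional spaces of trajectories, and obtain observability in an asymptotic Ces\`aro sense. Our results concern exact observability on the whole state space in finite time.

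\section{Preliminary results}

Throughout, $H\ne\{0\}$ and $Y$ are complex Hilbert spaces. The skew-adjoint operator $A$ does not depend on time, and its domain $\DOM$ carries the graph norm. We write $A=-iS$ with $S$ self-adjoint, so that
\[
e^{-tA}=e^{itS},\qquad \norm{(i\xi+A)x}=\norm{(\xi-S)x},
\]
and $\Sigma$ is the spectrum of $S$. We say that $x$ \emph{lives in} $J\subset\RR$ if $\mathbf 1_J(S)x=x$. The letter $K$ denotes constants that may change from line to line. For a function $f$ of $\xi\in\RR$ we define the distribution $\check f$ by $f(\xi)=\int\check f(t)e^{it\xi}\ud t$, and call the support of $\check f$ the \emph{time support} of $f$.

\begin{definition}
A \emph{sensor} is an admissible operator $C\in\BND(\DOM,Y)$: for every bounded interval $I$ there is $K_I$ with $\norm{Ce^{itS}x}_{L^2(I;Y)}\le K_I\norm{x}$ for $x\in\DOM$. Given sensors $C_1,\dots,C_n$, a \emph{schedule} is a measurable map $\sigma:[0,\tau]\to\{1,\dots,n\}$, where $0<\tau<\infty$. We say that $\sigma$
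\begin{itemize}
\item[a)] \emph{observes} if there is $\kappa>0$ such that
\[
\int_0^\tau\norm{C_{\sigma(t)}e^{itS}x}^2\ud t\ge\kappa\norm{x}^2,\qquad x\in\DOM;
\]
\item[b)] has \emph{dwell time} $\ell$ if each set $\sigma^{-1}(j)$ contains an open interval of length $\ell$.
\end{itemize}
\end{definition}

If every sensor is used on a set of positive measure, then \eqref{eq:AH2} for $C(t)=C_{\sigma(t)}$ is, up to the value of $m$, the condition
\begin{equation}\label{eq:AH}\tag{AH}
\norm{x}^2\le m^2\sum_{j=1}^n\norm{C_jx}^2+M^2\norm{(\xi-S)x}^2,\qquad \xi\in\RR,\ x\in\DOM.
\end{equation}
The following is \cite[Theorem~5.1]{Miller}, applied to the operator $(C_1,\dots,C_n)$.

\begin{proposition}\label{prop:joint}
Sensors $C_1,\dots,C_n$ satisfy \eqref{eq:AH} for some $m,M$ if and only if there are $\tau_0,K_0>0$ such that
\[
\norm{x}\le K_0\sum_{j=1}^n\norm{C_je^{itS}x}_{L^2(0,\tau_0;Y)},\qquad x\in\DOM.
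\]
\end{proposition}

In particular \eqref{eq:AH} is necessary for the existence of a schedule that observes.

Some restriction on the time dependence of $C(t)$ is needed even for matrices. If $(A,C_0)$ is observable and $C_0$ is not injective, then $C(t)=C_0e^{tA}$ satisfies \eqref{eq:AH2} with $M=0$, but the output is the constant $C_0x_0$; compare \cite[Remark~10]{Berkane}. This is why we work with switched sensors. We return to continuous families in Corollary~\ref{cor:mult} and Remark~\ref{rem:gaps}.

The test is insensitive to delays in the individual sensors.

\begin{lemma}\label{lem:shift}
Let the sensors $C_1,\dots,C_n$ satisfy \eqref{eq:AH} and let $t_1,\dots,t_n\in\RR$. Then $C_1e^{it_1S},\dots,C_ne^{it_nS}$ satisfy \eqref{eq:AH}, with other constants.
\end{lemma}

\begin{proof}
For $x\in\DOM(S^2)$ and $\xi\in\RR$,
\[
e^{-it_j\xi}C_je^{it_jS}x-C_jx=i\int_0^{t_j}e^{-is\xi}C_je^{isS}(S-\xi)x\ud s .
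\]
Admissibility gives $\norm{C_jx}\le\norm{C_je^{it_jS}x}+K\norm{(\xi-S)x}$ with $K$ independent of $\xi$. This extends to $\DOM$ by density, and we insert it in \eqref{eq:AH}.
\end{proof}

A set $\Lambda\subset\RR$ is \emph{$\delta$-separated} if distinct points are at distance at least $\delta$, and \emph{separated} if this holds for some $\delta>0$. Its upper density is
\[
D^+(\Lambda)=\lim_{R\to\infty}\frac1R\,\sup_{c\in\RR}\#\bigl(\Lambda\cap[c,c+R]\bigr).
\]

\begin{definition}
Let $\Sigma\subset\RR$ be closed.
\begin{itemize}
\item[a)] $D(\Sigma)$ is the supremum of $D^+(\Lambda)$ over the separated sets $\Lambda\subset\Sigma$.
\item[b)] $\Sigma$ has \emph{relatively dense gaps} if there are $R,g>0$ such that every interval of length $R$ contains an open interval of length $g$ disjoint from $\Sigma$.
\end{itemize}
\end{definition}

For instance, $D(\Sigma)=0$ if $\Sigma$ is bounded, and $D(\Sigma)=1$ for $\Sigma=\bigcup_{k\ge1}[k,k+\frac1k]$. The set $\ZZ+[0,\frac12]$ has relatively dense gaps and $D(\Sigma)=\infty$. A half-line does not have relatively dense gaps.

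\section{Switched sensors: spectra of finite density}

The external tool of this section is the following classical result.

\begin{theorem}[Beurling \cite{Beurling}, Kahane \cite{Kahane}, Landau \cite{Landau}]\label{thm:beurling}
Let $\Lambda\subset\RR$ be separated and let $I$ be a bounded interval. Then $\norm{\sum c_\lambda e^{i\lambda t}}_{L^2(I)}^2\le K\sum|c_\lambda|^2$ for all finitely supported $(c_\lambda)_{\lambda\in\Lambda}$. A converse inequality
\[
c\sum|c_\lambda|^2\le\Bigl\|\sum c_\lambda e^{i\lambda t}\Bigr\|_{L^2(I)}^2
\]
holds with some $c>0$ if $|I|>2\pi D^+(\Lambda)$, and with no $c>0$ if $|I|<2\pi D^+(\Lambda)$.
\end{theorem}

We need it with uniform constants. Statements of this kind are known, see e.g.\ \cite[Lemma~3.3]{Wei}, and we include the short argument.

\begin{lemma}\label{lem:interp}
Let $\delta,R,N,a_0>0$ with $\pi N/R<a_0$. There is $B>0$ with the following property. If $\Gamma\subset\RR$ is $\delta$-separated, has at most $N$ points in each closed interval of length $R$, and $p\in\Gamma$, then there is an entire function $b$ with time support in $[-a_0,a_0]$ such that
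\[
b(p)=1,\qquad b=0\text{ on }\Gamma\setminus\{p\},\qquad |b|+|b'|\le B\text{ on }\RR.
\]
\end{lemma}

\begin{proof}
Let $I=(-a_0,a_0)$. We claim that one constant $c>0$ in Theorem~\ref{thm:beurling} serves all such $\Gamma$. Otherwise there are finite sets $\Gamma_k$ of this kind whose best constants tend to zero. These constants are invariant under translation, so we may assume that the sets are at mutual distance greater than $R+\delta$. Their union is then separated with upper density at most $N/R$, which contradicts Theorem~\ref{thm:beurling}.

It follows that $e^{ipt}$ is at distance at least $\sqrt c$ in $L^2(I)$ from the span of the other exponentials. Hence there is $k\in L^2(I)$ of norm at most $c^{-1/2}$ such that $b(\xi)=\int_Ik(t)e^{it\xi}\ud t$ takes the required values. The bound on $b$ and $b'$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:dwell}
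Let the sensors $C_1,\dots,C_n$ satisfy \eqref{eq:AH}. Then every schedule with dwell time $\ell>2\pi D(\Sigma)$ observes.
\end{theorem}

\begin{proof}
Put $a=\ell/2$ and suppose that $C_j$ is active on $(t_j-a,t_j+a)$. By Lemma~\ref{lem:shift}, the operator $C=(C_je^{it_jS})_{j}\in\BND(\DOM,Y^n)$ satisfies
\begin{equation}\label{eq:H}
\norm{x}^2\le m^2\norm{Cx}^2+M^2\norm{(\xi-S)x}^2,\qquad\xi\in\RR,\ x\in\DOM,
\end{equation}
with new constants $m,M$. It suffices to prove that
\begin{equation}\label{eq:goal}
\norm{x}^2\le K\int_{-a}^a\norm{y(t)}^2\ud t,\qquad y(t)=Ce^{itS}x,\quad x\in\DOM.
\end{equation}
We shall apply \eqref{eq:H} to vectors $g(S)x$, where $g$ has time support in $[-a,a]$. The functions $g$ will be quotients of functions that vanish on a fine net in $\Sigma$. Since every point of $\Sigma$ is close to the net, the last term of \eqref{eq:H} can then be absorbed.

\smallskip
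\emph{Step 1: the net.} Choose $a_0$ with $\pi D(\Sigma)<a_0<a$ and put $\theta=(a-a_0)/2$. Let $\varphi$ be a real Schwartz function with time support in $[-\theta,\theta]$ and $\varphi(0)=1$. Fix $\delta_0\in(0,1]$ with $\varphi\ge\frac12$ on $[-\delta_0,\delta_0]$. There is $K_1$, depending only on $\varphi$, such that
\[
\sum_{\lambda\in\Lambda}\varphi(\xi-\lambda)^2\le K_1/\delta,\qquad\xi\in\RR,
\]
whenever $\Lambda$ is $\delta$-separated and $\delta\le1$. Fix $\delta\in(0,\delta_0/2]$ with $8M^2K_1\delta\le1$, and let $\Lambda$ be a maximal $\delta$-separated subset of $\Sigma$. Every point of $\Sigma$ is within distance $\delta$ of $\Lambda$. Therefore
\begin{equation}\label{eq:absorb}
\sum_{\lambda\in\Lambda}\frac{\varphi(\xi-\lambda)^2}{(\xi-\lambda)^2}\ \ge\ \frac1{4\delta^2}\ \ge\ 2M^2\sum_{\lambda\in\Lambda}\varphi(\xi-\lambda)^2,\qquad\xi\in\Sigma\setminus\Lambda.
\end{equation}

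\emph{Step 2: the test functions.} Since $D^+(\Lambda)\le D(\Sigma)<a_0/\pi$, there are $R,N$ with $\pi N/R<a_0$ such that $\Lambda$ has at most $N-1$ points in each closed interval of length $R$. For $p\in\Sigma$ let $\lambda_p$ be a point of $\Lambda$ nearest to $p$. The set $(\Lambda\setminus\{\lambda_p\})\cup\{p\}$ is $\delta/2$-separated and has at most $N$ points in each such interval. Lemma~\ref{lem:interp} gives functions $b_p$ with time support in $[-a_0,a_0]$ such that
\[
b_p(p)=1,\qquad b_p=0\text{ on }\Lambda\setminus\{\lambda_p\},\qquad |b_p|+|b_p'|\le B,
\]
where $B$ does not depend on $p$. For $p\in\Sigma$ and $\lambda\in\Lambda$ set
\[
f_p(\xi)=(\xi-\lambda_p)\,b_p(\xi)\,\varphi(\xi-p),\qquad
g_{p,\lambda}(\xi)=\frac{f_p(\xi)}{\xi-\lambda}\,\varphi(\xi-\lambda).
\]
The function $f_p$ vanishes on $\Lambda$, so $g_{p,\lambda}$ is entire, of exponential type at most $a_0+2\theta=a$. Moreover $|f_p(\xi)|+|f_p'(\xi)|\le K(1+|\xi-p|)^{-2}$ on $\RR$. Using the mean value theorem when $|\xi-\lambda|\le1$, we obtain
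\begin{equation}\label{eq:decay}
|g_{p,\lambda}(\xi)|\le K(1+|\xi-p|)^{-2}(1+|\xi-\lambda|)^{-2},
\end{equation}
uniformly in $p$ and $\lambda$. By the Paley--Wiener theorem, $g_{p,\lambda}$ has time support in $[-a,a]$.

Fix $\delta_1\in(0,\delta_0/2]$ with $B\delta_1\le\frac12$, and let $P$ be a maximal $\delta_1$-separated subset of $\Sigma$. From now on, sums run over $(p,\lambda)\in P\times\Lambda$. Let $G=\sum|g_{p,\lambda}|^2$, which is bounded by \eqref{eq:decay}. Given $\xi\in\Sigma$, choose $p\in P$ with $|\xi-p|\le\delta_1$. Then $|\xi-\lambda_p|\le\delta_0$, and each factor in
\[
g_{p,\lambda_p}(\xi)=b_p(\xi)\,\varphi(\xi-p)\,\varphi(\xi-\lambda_p)
\]
has modulus at least $\frac12$. Thus $G\ge\frac1{64}$ on $\Sigma$. Multiplying \eqref{eq:absorb} by $\sum_{p\in P}|f_p(\xi)|^2$ gives
\begin{equation}\label{eq:half}
M^2\sum(\xi-\lambda)^2|g_{p,\lambda}(\xi)|^2\le\tfrac12G(\xi)
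\end{equation}
on $\Sigma\setminus\Lambda$. This also holds on $\Lambda$, where the left hand side vanishes.

\smallskip
\emph{Step 3: summation.} Apply \eqref{eq:H} to $g_{p,\lambda}(S)x$ at the frequency $\lambda$, and sum. By the spectral theorem and \eqref{eq:half},
\[
\tfrac1{128}\norm{x}^2\le\tfrac12\langle G(S)x,x\rangle\le m^2\sum\norm{Cg_{p,\lambda}(S)x}^2 .
\]
Let $z(\xi)=\frac1{2\pi}\int_{-a}^ae^{-it\xi}y(t)\ud t$. For $g=g_{p,\lambda}$ we have
\[
Cg(S)x=\int_{-a}^a\check g(t)y(t)\ud t=\int_\RR g(\xi)z(\xi)\ud\xi,
\qquad
\norm{Cg(S)x}^2\le\norm{g}_{L^1}\int_\RR|g(\xi)|\,\norm{z(\xi)}^2\ud\xi .
\]
By \eqref{eq:decay} the norms $\norm{g_{p,\lambda}}_{L^1}$ are uniformly bounded. Since $P$ and $\Lambda$ are separated, $\sum|g_{p,\lambda}|$ is bounded on $\RR$. Hence $\norm{x}^2\le K\int_\RR\norm{z}^2\ud\xi$, and Plancherel's theorem gives \eqref{eq:goal}.
\end{proof}

The threshold is optimal for each individual generator.

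\begin{proposition}\label{prop:sharp}
Let $n\ge1$ and $0<\ell<2\pi D(\Sigma)$. There are a Hilbert space $Y$ and operators $C_1,\dots,C_n\in\BND(H,Y)$ satisfying \eqref{eq:AH} such that the schedule on $[0,n\ell]$ which equals $j$ on $((j-1)\ell,j\ell)$ does not observe.
\end{proposition}

\begin{proof}
It suffices to find $C$ for $n=1$, since one can then take $C_j=Ce^{-i(j-1)\ell S}$. Choose $\eta>0$ and a $\delta$-separated set $\Lambda\subset\Sigma$ with $\ell+\eta<2\pi D^+(\Lambda)$. For $\lambda\in\Lambda$ let $e_\lambda$ be a unit vector living in
\[
J_\lambda=\Bigl\{\xi:\ |\xi-\lambda|\le\frac{\delta}{4(1+|\lambda|)}\Bigr\}.
\]
These vectors are orthonormal. Let $Q$ be the orthogonal projection onto their closed span, and define
\[
C:H\to L^2(0,\eta)\oplus H,\qquad
Cx=\Bigl(\eta^{-1/2}\sum_\lambda\langle x,e_\lambda\rangle e^{i\lambda\,\cdot},\ (I-Q)x\Bigr).
\]
This operator is bounded by Theorem~\ref{thm:beurling}. An interval $J=[\xi-\frac\delta5,\xi+\frac\delta5]$ meets at most one $J_\lambda$. So $x_J=\mathbf 1_J(S)x$ satisfies $\norm{Cx_J}=\norm{x_J}$, and
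\[
\norm{x}\le\norm{Cx}+(1+\norm{C})\norm{x-x_J}\le\norm{Cx}+\tfrac5\delta(1+\norm{C})\norm{(\xi-S)x}.
\]
This proves \eqref{eq:AH}.

For $k\ge1$ the set $\Lambda\setminus[-k,k]$ has the same upper density as $\Lambda$. By Theorem~\ref{thm:beurling} it carries a finitely supported sequence $(c_\lambda)$ with
\[
\sum|c_\lambda|^2=1,\qquad\int_0^{\ell+\eta}\Bigl|\sum c_\lambda e^{i\lambda t}\Bigr|^2\ud t\le\frac1k .
\]
Let $x_k(t)=\sum c_\lambda e^{i\lambda t}e_\lambda$. Then $\int_0^\ell\norm{Cx_k(t)}^2\ud t\le1/k$. By orthogonality, $\norm{e^{itS}x_k(0)-x_k(t)}\le\delta|t|/(4k)$. Hence $\int_0^\ell\norm{Ce^{itS}x_k(0)}^2\ud t\to0$, while $\norm{x_k(0)}=1$.
\end{proof}

When $D(\Sigma)=0$ the sensors may switch as often as we like, and we can pass to continuously moving ones.

\begin{corollary}\label{cor:mult}
Let $H=L^2(X)$ for a measure space $X$, and suppose that $D(\Sigma)=0$. Let $C(t)$ be multiplication by $a(t)$, where $a\in C([0,\tau];L^\infty(X))$. Then \eqref{eq:system} is exactly observable on $[0,\tau]$ if and only if the averaged Hautus test \eqref{eq:AH2} holds.
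\end{corollary}

\begin{proof}
Necessity is \cite[Proposition~3.1]{HHO}. Conversely, choose $\eps>0$ with $16m^2\eps^2\le1$. Divide $[0,\tau]$ into equal intervals $I_1,\dots,I_n$ on which $a$ oscillates by at most $\eps$ in $L^\infty(X)$. Pick $t_j\in I_j$ and put $a_j=\max(|a(t_j)|-\eps,0)$. Then $a_j\le|a(t)|\le a_j+2\eps$ for $t\in I_j$, so that
\[
\frac1\tau\int_0^\tau\norm{a(s)x}^2\ud s\le\frac2n\sum_j\norm{a_jx}^2+8\eps^2\norm{x}^2 .
\]
Therefore the multiplications by $a_1,\dots,a_n$ satisfy \eqref{eq:AH}. Apply Theorem~\ref{thm:dwell} to the schedule equal to $j$ on $I_j$, and use $a_j\le|a(t)|$ on $I_j$.
\end{proof}

\begin{remark}\label{rem:density}
\begin{enumerate}
\item The time $\pi M$ of \cite{Miller} depends on the sensor and not on the spectrum. The time $2\pi D(\Sigma)$ depends on the spectrum and not on the sensor. We make no claim for $\ell=2\pi D(\Sigma)$.
\item If $\Sigma\subset\Lambda_0+[-b,b]$ with $\Lambda_0$ separated and $D^+(\Lambda_0)=0$, then $D(\Sigma)=0$. Indeed, a $\delta$-separated subset of $\Sigma$ has at most $1+2b/\delta$ points within distance $b$ of each point of $\Lambda_0$. The hypothesis on $\Sigma$ is preserved by bounded self-adjoint perturbations of $S$ of any size.
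\end{enumerate}
\end{remark}

\section{Switched sensors: a more general class of spectra}

If $D(\Sigma)=\infty$, no dwell time serves all sensors. One may still hope to adapt the schedule to the sensors, and we now decide when this is possible. The idea is that of linear prediction: gaps in the spectrum allow one to compute an output approximately from its distant past.

\begin{lemma}\label{lem:predict}
Suppose that $\Sigma$ has relatively dense gaps. Let $C$ be a sensor, and let $\tau_0,\eps>0$ and $b\ge0$. There are $b'>b$ and $K>0$ such that, for all $x\in\DOM$ and $y(t)=Ce^{itS}x$,
\[
\norm{y}_{L^2(0,\tau_0;Y)}\le\eps\norm{x}+K\norm{y}_{L^2(-b',-b;Y)} .
\]
\end{lemma}

\begin{proof}
Let $L=\tau_0+b+1$ and $\eps'>0$. We first construct a bounded function $h$ on $\RR$, with time support in $[-L',-L]$ for some $L'$, such that $|1-h|\le\eps'$ on $\Sigma$.

For $k\in\ZZ$ choose an interval $(c_k,c_k+g)\subset[kR,(k+1)R]$ disjoint from $\Sigma$. Take a real $\beta\in C_c^\infty(0,g)$ with integral $R$, and set
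\[
u=1-\sum_{k\in\ZZ}\beta(\,\cdot-c_k).
\]
Then $u$ is bounded and Lipschitz, and $u=1$ on $\Sigma$. It has mean zero on each $[kR,(k+1)R]$, so it has a bounded primitive $v$.

Let $\psi$ be a Schwartz function such that $\check\psi$ is real, even, supported in $[-1,1]$ and equal to $\frac1{2\pi}$ on $[-\frac12,\frac12]$. Thus $\int\psi=1$. With $\psi_r=r\psi(r\,\cdot)$ we have
\[
\norm{u*\psi_r-u}_\infty\le K/r,\qquad \norm{u*\psi_s}_\infty=\norm{v*\psi_s'}_\infty\le Ks .
\]
Fix $r$ large and $s<r$ small, so that $u*(\psi_r-\psi_s)\ge\frac12$ on $\Sigma$. The function $\check\psi_r-\check\psi_s$ is even and supported in $s/2\le|t|\le r$. Define the Schwartz function $\chi$ by $\check\chi=2(\check\psi_r-\check\psi_s)\mathbf 1_{(-\infty,0)}$, so that $\Re\chi=\psi_r-\psi_s$. Then $q=u*\chi$ is bounded, has time support in $[-r,-s/2]$, and satisfies $\Re q\ge\frac12$ on $\Sigma$. For $c=1/(2\norm{q}_\infty^2)$ we get
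\[
|1-cq|^2\le1-c/2\quad\text{on }\Sigma .
\]
The bounded functions $h_N=1-(1-cq)^N$ therefore tend to $1$ uniformly on $\Sigma$. Each is a polynomial in $q$ without constant term, so its time support lies in $[-Nr,-s/2]$. We take $h=h_N^k$, where $ks/2\ge L$ and $N$ is large.

Now let $b'=L'+1$. By density we may assume that $x$ lives in a bounded set, so that $t\mapsto e^{itS}x$ is smooth with values in $\DOM$. Choose $\rho\in C_c^\infty(-b',-b)$ with $0\le\rho\le1$ and $\rho=1$ near $[-L',\tau_0-L]$. For $0\le t\le\tau_0$,
\[
Ce^{itS}h(S)x=\bigl\langle\check h,\,y(t+\cdot)\bigr\rangle=\bigl\langle\check h,\,(\rho y)(t+\cdot)\bigr\rangle .
\]
The last expression is the Fourier multiplier $h$ applied to $\rho y$. Its norm in $L^2(\RR;Y)$ is at most $\norm{h}_\infty\norm{y}_{L^2(-b',-b;Y)}$. On the other hand, admissibility gives
\[
\norm{Ce^{itS}(1-h(S))x}_{L^2(0,\tau_0;Y)}\le K_{(0,\tau_0)}\,\eps'\norm{x}.
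\]
The lemma follows by choosing $\eps'$ small.
\end{proof}

\begin{theorem}\label{thm:gaps}
Let $A=-iS$ be skew-adjoint and let $\Sigma$ be the spectrum of $S$. The following are equivalent.
\begin{itemize}
\item[a)] $\Sigma$ has relatively dense gaps.
\item[b)] For every finite family of sensors $C_1,\dots,C_n$ satisfying \eqref{eq:AH} there are times $0=t_0<t_1<\dots<t_n$ such that the schedule equal to $j$ on $(t_{j-1},t_j)$ observes.
\item[c)] For every orthogonal projection $P$ on $H$, some measurable schedule for the sensors $C_1=P$ and $C_2=I-P$ observes.
\end{itemize}
\end{theorem}

\begin{proof}
a) $\Rightarrow$ b). Let $\tau_0$ and $K_0$ be as in Proposition~\ref{prop:joint}, and put $\eps=1/(2nK_0)$ and $b_n=0$. For $j=n,n-1,\dots,1$, apply Lemma~\ref{lem:predict} to $C_j$ with $b=b_j$, and call the resulting number $b_{j-1}$. Then
\[
\norm{x}\le\tfrac12\norm{x}+K\sum_{j=1}^n\norm{C_je^{itS}x}_{L^2(-b_{j-1},-b_j;Y)} .
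\]
We absorb the first term and replace $x$ by $e^{ib_0S}x$. This gives b) with $t_j=b_0-b_j$.

\smallskip
b) $\Rightarrow$ c). The pair $P$, $I-P$ satisfies \eqref{eq:AH} with $m=1$ and $M=0$.

\smallskip
c) $\Rightarrow$ a). Suppose that a) fails. For all $R,g>0$ there is then an interval of length $R$ in which every open subinterval of length $g$ meets $\Sigma$. By enlarging $R$ and passing to a subinterval, we can choose it disjoint from any given bounded set.

Consider the pairs $(T,E)$, where $T$ is a positive integer and $E\subset[0,T]$ is a finite union of intervals with rational endpoints. Let $(T_k,E_k)_{k\ge1}$ be a sequence in which each pair occurs infinitely often. By the preceding paragraph we can choose $\lambda_k\in\RR$ inductively so that the open intervals
\[
J_{k,l}=\Bigl\{\xi:\ \Bigl|\xi-\lambda_k-\frac{2\pi l}{T_k}\Bigr|<\frac1{kT_k}\Bigr\},\qquad k\ge1,\quad 0\le l<k,
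\]
are pairwise disjoint and all meet $\Sigma$. Let $e_{k,l}$ be a unit vector living in $J_{k,l}$, and put
\[
f_k(t)=k^{-1/2}\sum_{l=0}^{k-1}e^{2\pi ilt/T_k}e_{k,l}.
\]
Then
\begin{equation}\label{eq:clock}
\norm{e^{itS}f_k(0)-e^{it\lambda_k}f_k(t)}\le\frac1k\quad(0\le t\le T_k),
\qquad
|\langle f_k(t),f_k(s)\rangle|\le\frac1{k\,|\sin(\pi(t-s)/T_k)|}.
\end{equation}
The vectors $f_k(s_{k,j})$ with $s_{k,j}=jT_k/k$, $0\le j<k$, form an orthonormal basis of the span of the $e_{k,l}$, $0\le l<k$. Let $P$ be the orthogonal projection onto the closed span of
\[
\{f_k(s_{k,j}):\ k\ge1,\ 0\le j<k,\ s_{k,j}\notin E_k\}.
\]

Fix a pair $(T,E)$ and let $k\to\infty$ through the indices at which it occurs. Let $t\in(0,T)$ be at distance $d>0$ from $\partial E\cup\{0,T\}$. By \eqref{eq:clock}, the basis vectors with $|s_{k,j}-t|\ge d$ contribute $O(1/k)$ to $\norm{f_k(t)}^2$. The remaining nodes $s_{k,j}$ belong to $E$ if and only if $t$ does. Hence
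\[
\norm{Pe^{itS}f_k(0)}\to0\ \text{ if }t\in E,\qquad \norm{(I-P)e^{itS}f_k(0)}\to0\ \text{ if }t\notin E .
\]
Now let $\sigma$ be any schedule on $[0,\tau]$ and let $T\ge\tau$. By dominated convergence,
\[
\limsup_k\int_0^\tau\norm{C_{\sigma(t)}e^{itS}f_k(0)}^2\ud t\le\bigl|\sigma^{-1}(1)\,\triangle\,E\bigr| .
\]
The right hand side can be made arbitrarily small by the choice of $E$. So $\sigma$ does not observe, and c) fails.
\end{proof}

\begin{remark}\label{rem:gaps}
\begin{enumerate}
\item Under a), the test \eqref{eq:AH} is thus necessary and sufficient for the existence of a schedule that observes. The order of the sensors can be prescribed. Since $b$ is arbitrary in Lemma~\ref{lem:predict}, one can also leave pauses of prescribed length between them.
\item Suppose that a) holds and that $C:[0,\tau]\to\BND(H,Y)$ is norm continuous and satisfies \eqref{eq:AH2}. Approximating $\int C(s)^*C(s)\ud s$ by a Riemann sum, we find finitely many $C(s_j)$ that satisfy \eqref{eq:AH}. Let the sensor rest at these positions and travel during the pauses. This gives a continuous nondecreasing map $\vartheta$ from some interval $[0,\tau']$ onto $[0,\tau]$ such that the system with sensor $C(\vartheta(t))$ is exactly observable.
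\end{enumerate}
\end{remark}

\section{Applications to the Schr\"odinger and wave equations with time dependent sensors}

We first list some equations to which the positive results apply. We then show that the obstruction in Theorem~\ref{thm:gaps} occurs for the Dirichlet Laplacian with interior or boundary sensors.

\medskip
\noindent\underline{The Schr\"odinger equation with a potential.}
Let $S=\Delta-V$ with $V\in L^\infty$ real. On a Zoll manifold with geodesics of length $2\pi$, the eigenvalues of $-\Delta$ lie within a bounded distance of the numbers $(k+\alpha)^2$, $k\in\mathbb N$, for some constant $\alpha$ \cite{CdV}. On the square $(0,\pi)^2$ with Dirichlet conditions they are sums of two squares. These have upper density zero, since for each prime $p\equiv3\pmod 4$ they miss $p-1$ classes modulo $p^2$; arithmetic information of this kind is combined with Beurling's theorem in \cite{TT}. By Remark~\ref{rem:density}, $D(\Sigma)=0$ in both cases, for every $V$.

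Consequently, for measurable sets $\omega_1,\dots,\omega_n$, a schedule with positive dwell time observes if and only if the equation is exactly observable from $\bigcup\omega_j$ in some time. Corollary~\ref{cor:mult} applies as well.

On a cube $(0,\pi)^d$ with Dirichlet conditions and $V=0$ we have $\Sigma\subset\ZZ$, so any dwell time larger than $2\pi$ suffices for sensors satisfying \eqref{eq:AH}. If $\norm{V}_\infty<\frac12$, then $\Sigma$ still has relatively dense gaps and Theorem~\ref{thm:gaps} applies.

\medskip
\noindent\underline{The Schr\"odinger equation in a domain with grooves.}
For a smooth bounded domain $\Omega\subset\RR^3$ with boundary $\Gamma$ we consider
\begin{equation}\label{eq:schro}
\left\{\begin{array}{lcll}
z'&=&i\Delta z&\text{in }\RR\times\Omega,\\
z&=&0&\text{on }\RR\times\Gamma,\\
z(0)&\in&H^2(\Omega)\cap H^1_0(\Omega).&
\end{array}\right.
\end{equation}
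We write $x=(x',x_3)$ with $x'=(x_1,x_2)$.

\begin{theorem}\label{thm:domain}
There is a bounded domain $\Omega\subset\RR^3$ with $C^\infty$ boundary, diffeomorphic to a ball, with the following property. Let $\tau>0$ and let $\gamma:[0,\tau]\to[-1,1]$ be measurable. Put $Q_r(t)=\{x\in\RR^3:|x'-(\gamma(t),0)|<r\}$. Then there are nonzero solutions $z_k$ of \eqref{eq:schro} such that, for every $r>0$,
\[
\frac1{\norm{z_k(0)}^2_{L^2}}\int_0^\tau\!\!\int_{\Omega\setminus Q_r(t)}|z_k|^2\to0
\qquad\text{and}\qquad
\frac1{\norm{\nabla z_k(0)}^2_{L^2}}\int_0^\tau\!\!\int_{\Gamma\setminus Q_r(t)}|\partial_\nu z_k|^2\to0 .
\]
\end{theorem}

\begin{corollary}\label{cor:domain}
For this domain let $\omega_1=\Omega\cap\{x_1<\frac12\}$ and $\omega_2=\Omega\cap\{x_1>-\frac12\}$, and define $\Gamma_1,\Gamma_2\subset\Gamma$ in the same way. The sensors $z\mapsto z|_{\omega_j}$ on $L^2(\Omega)$ satisfy \eqref{eq:AH}, and so do the sensors $z\mapsto\partial_\nu z|_{\Gamma_j}$ on $H^1_0(\Omega)$. In neither case does any measurable schedule observe, in any time.
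\end{corollary}

\begin{proof}
For the interior sensors \eqref{eq:AH} holds with $M=0$, since $\omega_1\cup\omega_2=\Omega$. The normal derivative on the whole of $\Gamma=\Gamma_1\cup\Gamma_2$ is admissible and exactly observes \eqref{eq:schro}, see \cite{Machtyngier}, so Proposition~\ref{prop:joint} gives \eqref{eq:AH} for the boundary sensors. Given a schedule $\sigma$, apply Theorem~\ref{thm:domain} with $r=\frac12$, taking $\gamma=1$ where $\sigma=1$ and $\gamma=-1$ where $\sigma=2$.
\end{proof}

The proof of the theorem uses two familiar devices. Modes bouncing between nearly parallel walls feel the shape of the walls as a planar potential, and a steep potential confines a particle to a curve, see \cite{DE,FH}. A wave packet that does not disperse must travel fast. We let it travel along a curve that oscillates so much that its mean position moves as prescribed.

\begin{lemma}\label{lem:guide}
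Let $\tau>0$ and $0<\eps<1$. Let $\gamma:\RR\to[-1,1]$ be smooth, let $I$ be an open interval, and put $O=(-2,2)\times I$. There are a real function $W\in C_c^\infty(O)$ and a function $v\in C_c^\infty([0,\tau]\times O)$ such that, for $0\le t\le\tau$,
\[
\norm{v(t)}_{L^2}=1,\qquad\norm{(i\partial_t+\Delta-W)v(t)}_{L^2}\le\eps,\qquad v(t,x')=0\ \text{ if }|x_1-\gamma(t)|\ge\eps .
\]
\end{lemma}

\begin{proof}
Let $\iota$ be an increasing affine map from $[-1,\tau+1]$ into $I$. For large $p$ consider the embedded arc
\[
u\mapsto\bigl(\gamma(u)+\tfrac\eps4\sin(pu),\ \iota(u)\bigr),\qquad-1\le u\le\tau+1 .
\]
Its speed is $\frac{\eps p}4|\cos(pu)|+O(1)$. So its arc length, counted from $u=0$, is
\[
s(u)=\beta u+O(1),\qquad\beta=\frac{\eps p}{2\pi},
\]
uniformly in $u$ and $p$. Let $c(s)$ be the parametrisation by arc length.

Fix $d\in(0,\frac12)$ with $d\max_{[-1,\tau+1]}|\gamma'|\le\eps/8$. For large $p$ we have $|s(u)/\beta-u|\le d$. If $t\in[0,\tau]$ and $|s/\beta-t|\le d$, then $s=s(u)$ for some $u$ with $|u-t|\le2d$, and hence the first coordinate of $c(s)$ satisfies
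\begin{equation}\label{eq:near}
|c_1(s)-\gamma(t)|\le\eps/2 .
\end{equation}
Take $a\in C_c^\infty(-d,d)$ with $\norm{a}_{L^2}=1$ and set
\[
\psi(t,s)=\beta^{-1/2}a(s/\beta-t)\,e^{i(\beta s/2-\beta^2t/4)} .
\]
Then $\norm{\psi(t)}_{L^2}=1$ and $\norm{(i\partial_t+\partial_s^2)\psi(t)}_{L^2}=\beta^{-2}\norm{a''}_{L^2}$. We fix $p$ so large that this is at most $\eps/2$.

Let $\mathbf n$ be the unit normal of the arc and $\kappa$ its curvature. For small $r_0<\eps/2$, the map $(s,r)\mapsto c(s)+r\mathbf n(s)$, $|r|<r_0$, gives coordinates on a tube contained in $O$, with Jacobian $J=1-r\kappa(s)\ge\frac12$. In these coordinates
\[
J^{1/2}\Delta J^{-1/2}=\partial_sJ^{-2}\partial_s+\partial_r^2+V_0(s,r),
\]
where $V_0$ is smooth and real. Let $\zeta\in C_c^\infty(-r_0,r_0)$ be equal to $1$ near $0$. For $\eta>0$ let $\chi_\eta$ be the function $\zeta(r)e^{-r^2/(2\eta^2)}$ normalised in $L^2$, and let $U_\eta(r)=\eta^{-4}r^2-\eta^{-2}$. As $\eta\to0$,
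\[
\norm{\chi_\eta''-U_\eta\chi_\eta}_{L^2}\to0,\qquad\norm{r\chi_\eta}_{L^2}\to0 .
\]
Put $v=J^{-1/2}\psi\chi_\eta$. Let $W$ be a real smooth function, compactly supported in the tube, which equals $V_0+U_\eta$ on $[-d\beta,(\tau+d)\beta]\times\operatorname{supp}\zeta$. Then $\norm{v(t)}_{L^2}=1$, and the support condition follows from \eqref{eq:near}. Finally,
\[
J^{1/2}(i\partial_t+\Delta-W)v=\chi_\eta\,(i\partial_t+\partial_s^2)\psi+\chi_\eta\,\partial_s\bigl((J^{-2}-1)\partial_s\psi\bigr)+(\chi_\eta''-U_\eta\chi_\eta)\,\psi .
\]
Both $J^{-2}-1$ and its derivative in $s$ are $O(|r|)$. So the last two terms tend to zero in $L^2(\mathrm ds\,\mathrm dr)$ as $\eta\to0$, uniformly in $t$. It remains to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Choose smooth functions $\gamma_j:\RR\to[-1,1]$, $j\ge1$, such that every measurable map from a bounded interval to $[-1,1]$ is the limit in measure of a subsequence. Apply Lemma~\ref{lem:guide} to $\gamma_j$ with
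\[
\tau=j,\qquad\eps=\eps_j=2^{-j},\qquad I=(2^{-j-1},2^{-j}).
\]
We obtain $W_j$ and $v_j$, supported in pairwise disjoint rectangles $O_j$.

Let $\Pi=(-3,3)^2$, and let $\Omega_0$ be a smooth bounded convex domain with $\Omega_0\cap(\Pi\times\RR)=\Pi\times(0,1)$. We obtain $\Omega$ by replacing this part of $\Omega_0$ by $\{x'\in\Pi,\ 0<x_3<h(x')\}$, where
\[
h=1-\sum_{j\ge1}\frac{W_j}{2\pi^2N_j^2}.
\]
The integers $N_j\ge j$ will be chosen large. We first require that $N_j^{-2}\norm{W_j}_{C^j}\le2^{-j}$. Then $h-1\in C_c^\infty(\Pi)$, $|h-1|\le\frac12$ and $|\nabla h|\le1$. In particular $\Omega$ is smooth and diffeomorphic to a ball.

Fix $j$ and write $N=N_j$. For $0\le t\le j$ define
\[
Z_j(t,x)=\sqrt2\,e^{-i\pi^2N^2t}\,v_j(t,x')\sin\phi(x),\qquad\phi(x)=\frac{\pi Nx_3}{h(x')},
\]
extended by zero for $x'\notin O_j$. This function is smooth on $\overline\Omega$ and vanishes on $\Gamma$. On $O_j$ we have $h=1-W_j/(2\pi^2N^2)$, and therefore
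\[
(\partial_3\phi)^2=\pi^2N^2+W_j+O(N^{-2}),\qquad\partial_3^2\phi=0,\qquad|\nabla_{x'}\phi|+|\Delta_{x'}\phi|=O(N^{-1}).
\]
Here and in the next formula the implied constants depend only on $W_j$ and $v_j$. It follows that
\[
F_j:=(i\partial_t+\Delta)Z_j=\sqrt2\,e^{-i\pi^2N^2t}\sin\phi\;(i\partial_t+\Delta_{x'}-W_j)v_j+O(N^{-1}).
\]
As $N\to\infty$, the $L^2(\Omega)$ norms of $Z_j$, $N^{-1}\nabla Z_j$ and $N^{-2}\Delta Z_j$ tend to $1$, $\pi$ and $\pi^2$, uniformly in $t$. We can thus fix each $N_j$, independently of the others, so that for $0\le t\le j$
\begin{equation}\label{eq:quasi}
\norm{F_j(t)}\le2\eps_j,\qquad\tfrac12\le\norm{Z_j(t)}\le2,\qquad\norm{\nabla Z_j(t)}\ge N_j,\qquad\norm{\Delta Z_j(t)}\le10N_j^2 .
\end{equation}
This completes the definition of $\Omega$. On $\Gamma$ we have $\sin\phi=0$ wherever $v_j\neq0$, so $|\nabla Z_j|\le KN_j|v_j|$ there. Consequently
\begin{equation}\label{eq:trace}
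\int_\Gamma|\partial_\nu Z_j(t)|^2\le KN_j^2
\end{equation}
with $K$ independent of $j$ and $t$.

Let $z_j$ be the solution of \eqref{eq:schro} with $z_j(0)=Z_j(0)$, and let $e_j=Z_j-z_j$. For $0\le t\le j$, Duhamel's formula, conservation of $\norm{\Delta z_j}$ and \eqref{eq:quasi} give
\[
\norm{e_j(t)}\le2j\eps_j,\qquad\norm{\nabla e_j(t)}^2\le\norm{e_j(t)}\,\norm{\Delta e_j(t)}\le40j\eps_jN_j^2 .
\]
Fix $\tau$ and let $j\ge\tau$. To estimate the normal derivative of $e_j$ we use the usual multiplier identity, as in \cite{Machtyngier}. Let $q$ be a smooth real vector field equal to $\nu$ on $\Gamma$, and let $Le=q\cdot\nabla e+\frac12(\operatorname{div}q)e$. For $e\in C([0,\tau];H^2\cap H^1_0)\cap C^1([0,\tau];L^2)$, integration by parts gives
\[
\Re\langle(i\partial_t+\Delta)e,Le\rangle=\frac12\frac{\mathrm d}{\mathrm dt}\Re\langle ie,Le\rangle+\frac12\int_\Gamma|\partial_\nu e|^2+O(\norm{e}_{H^1}^2).
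\]
We apply this to $e_j$ and integrate in time. Then
\[
\int_0^\tau\!\!\int_\Gamma|\partial_\nu e_j|^2\le K\sup_{0\le t\le\tau}\bigl(\norm{\nabla e_j(t)}^2+\norm{F_j(t)}^2\bigr)=o(N_j^2).
\]
In view of \eqref{eq:quasi}, it now suffices to prove the two limits of the theorem for $Z_j$ in place of $z_j$.

Given $\gamma$, pass to a subsequence along which $\gamma_j\to\gamma$ in measure on $[0,\tau]$. The function $Z_j(t)$ is supported where $|x_1-\gamma_j(t)|\le2^{-j}$ and $0\le x_2\le2^{-j}$. Let $r>0$. For large $j$, this support lies in $Q_r(t)$ unless $|\gamma_j(t)-\gamma(t)|>r/2$. The measure of the set of these exceptional times tends to zero. Together with \eqref{eq:quasi} and \eqref{eq:trace}, this proves both limits.
\end{proof}

We do not know whether the phenomenon of Corollary~\ref{cor:domain} can occur in a smooth planar domain.

\medskip
\noindent\underline{The wave equation.}
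On a Zoll manifold with geodesics of length $2\pi$, the frequencies of $z''=\Delta z-z$ cluster at the points $\pm(k+\alpha)$, and the widths of the clusters tend to zero. Hence $D(\Sigma)\le1$. By Theorem~\ref{thm:dwell}, any dwell time larger than $2\pi$ suffices for any sensors satisfying \eqref{eq:AH}.

Finally, let $z$ solve $z''=\Delta z$ with Dirichlet conditions in the domain of Theorem~\ref{thm:domain}. Let $w=|z'|^2+|\nabla z|^2$ be its energy density and $\mathcal E=\int_\Omega w$ its conserved energy. Let $\chi(x_1)$ be equal to $1$ for $x_1\le-\frac12$, equal to $0$ for $x_1\ge\frac12$, and affine in between. Then
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\int_\Omega\chi\,w\Bigr|\le2\int_\Omega|z'|\,|\nabla z|\le\mathcal E .
\]
For any $t_1$ and $s\ge0$ it follows that
\[
\int_{\omega_1}w(t_1-s)+\int_{\omega_2}w(t_1+s)\ \ge\ \int_\Omega\chi\,w(t_1-s)+\int_\Omega(1-\chi)\,w(t_1+s)\ \ge\ (1-2s)\,\mathcal E .
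\]
Integrating over small $s$, we see that measuring the local energy on $\omega_1$ just before $t_1$ and on $\omega_2$ just after $t_1$ observes the wave equation, in an arbitrarily short time. By Corollary~\ref{cor:domain}, no switching between the same two sets observes the Schr\"odinger equation.

\end{document}
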